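# Universal Accelerated Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an accelerated mirror descent method for bilevel problems with a strongly convex inner level and a convex outer objective. It queries only gradients and is given no regularity constant of either level, not even the strong convexity modulus. Under the assumptions for which an adaptive $\mathcal O(1/T)$ rate was known, its rate is $\mathcal O(1/T^2)$. The same method adapts to every modulus of continuity of the inner Hessian. Its rate is $\mathcal O(T^{-(1+3\nu)/2})$ for a $\nu$-Hölder Hessian, and $\mathcal O(1/\sqrt T)$ when no Hessian exists. A lower bound against all randomized first-order methods matches its query complexity, for every modulus, up to one logarithm. For inner condition number $\kappa$ and a $\nu$-Hölder Hessian, the complexity of reaching accuracy $\varepsilon$ in high dimension is

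$$\tilde\Theta\Big(\sqrt\kappa\,\min\big\{(\kappa/\varepsilon)^2,\ (\kappa^{2+\nu}/\varepsilon)^{2/(1+3\nu)}\big\}\Big).$$

## 1 Introduction

We study the problem

$$\min_{x\in\mathcal X}\ \Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d'}}g(x,y),\tag{BiOpt}$$

where $\mathcal X\subseteq\mathbb R^d$ is closed and convex and $g$ is strongly convex in $y$. Such problems arise in hyperparameter selection, meta-learning and leader–follower games.

The regularity of $\Phi$ depends on many constants of $f$ and $g$, which makes step-sizes hard to choose. The paper *Adaptive Bilevel Optimization* (Anonymous, henceforth ABO) removes the Lipschitz constants from the step-sizes. It proves an $\mathcal O(1/T)$ rate for convex $\Phi$ and leaves acceleration open. Its method still needs the strong convexity modulus and inverse Hessians, and its analysis needs the Hessian to be Lipschitz. We ask a broader question:

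*Can one method, told nothing about $f$ and $g$, be optimal whatever the regularity of the inner Hessian?*

For convex $\Phi$ we show that it can, up to one logarithmic factor.

**Related work on bilevel optimization.** With known constants and Lipschitz Hessians, acceleration was obtained by Ghadimi & Wang (2018) and Ji & Liang (2023). The latter method costs $\tilde{\mathcal O}(\kappa^2\varepsilon^{-1/2})$ gradients and Hessian–vector products. The best lower bound we know of is $\Omega(\kappa^{3/2}\varepsilon^{-1/2})$, for deterministic methods (Chen, Ji & Zhang, 2026).

Kwon et al. (2023) and Chen, Ma & Zhang (2023) avoid Hessian queries. Yang et al. (2024) avoid problem constants, and Shi et al. (2026) avoid both. These four works concern stationary points and assume Lipschitz Hessians. For non-smooth $\Phi$, Kornowski et al. (2024) use approximate values of $\Phi$, at the price of a factor $d$.

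**Contributions.**

- We answer the acceleration question of ABO. The rate improves from $\mathcal O(1/T)$ to $\mathcal O(1/T^2)$, without Hessian queries or the strong convexity modulus. Inner loops have logarithmic length.
- The same algorithm adapts to an arbitrary, unknown modulus of continuity of the inner Hessian. It also converges when $g$ is not twice differentiable. The dimension enters only through a logarithm.
- We prove a lower bound for every modulus, against randomized methods, that matches in both $\kappa$ and $\varepsilon$ up to this logarithm. For Lipschitz Hessians it raises $\kappa^{3/2}$ to $\kappa^2$. At Hölder exponent zero it matches the logarithm as well.

As a by-product, we extend the non-convex half of ABO's theorem to general moduli. We claim no lower bound for that half.

## 2 Problem setup and preliminaries

The space $\mathbb R^d$ carries an arbitrary norm $\|\cdot\|$ with dual $\|\cdot\|_*$. We write $|\cdot|$ for Euclidean norms and measure pairs $(x,y)$ by $\|x\|+|y|$. After passing to its affine hull, $\mathcal X$ has non-empty interior. Both $f$ and $g$ are continuously differentiable.

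**The oracle model.** A *query* at $(x,y)$ returns the exact values and gradients of $f$ and $g$. We count all queries, including those made in inner loops.

## 3 The adaptive mirror descent baseline

At iteration $k$, ABO takes $\lceil k^{1/4}\rceil$ inner steps. It then forms a hypergradient by inverting $\nabla^2_{yy}g$ and takes an adaptive mirror step.

**Convergence guarantees of the baseline.** The first-order part of its hypotheses is the following.

**Assumption 1.** The maps $\nabla_xf$ and $\nabla_yf$ are $L_f$-Lipschitz, with $L_f>0$, and $|\nabla_yf|\le C_f$.

**Assumption 2.** The function $g(x,\cdot)$ is $\mu$-strongly convex. The map $\nabla_yg$ is $L_g$-Lipschitz in $y$ and $C_g$-Lipschitz in $x$.

ABO further assumes that $\nabla^2_{yx}g$ and $\nabla^2_{yy}g$ are Lipschitz. Its Theorem 1 gives an $\mathcal O(1/T)$ optimality gap when $\mathcal X$ is bounded and $\Phi$ is convex. For unconstrained non-convex problems it gives $\min_{k\le T}\|\nabla\Phi(x_k)\|^2=\mathcal O(1/T)$.

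**Limitation of the baseline.** Besides being unaccelerated, this result says nothing about inner losses such as the Huber loss or the squared hinge, whose Hessians jump. We replace the second-order hypothesis by a description that fits every problem.

**Definition 1.** A concave non-decreasing $\omega:[0,\infty)\to[0,\infty)$ is an *admissible modulus* if $g$ is $C^2$ and each of $\nabla^2_{yx}g,\nabla^2_{yy}g$ changes by at most $\omega(r)$, in operator norm, between points at distance $r$. The choice $\omega\equiv\infty$ is always admissible and requires no second derivatives.

The hypotheses of ABO correspond to $\omega(r)=\rho r$. The following quantities are used only in the analysis:

$$\kappa=\frac{L_g}\mu,\qquad \Lambda=1+\frac{C_g}\mu,\qquad A=L_f\Lambda^2,\qquad \ell=\frac{C_f}\mu+\frac1A\Big(2\Lambda+\frac{L_f\Lambda(1+C_f)+C_f^2}{\mu}\Big),$$

$$\mathcal M(r)=Ar+2C_f\Lambda\min\{1,\ \omega(\Lambda r)/\mu\}.\tag{1}$$

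The function $\mathcal M$ is concave, non-negative and non-decreasing.

## 4 Universal bilevel mirror descent

**Adaptive step-sizes for the inner loop.** The routine $\mathrm{Solve}(x,a,\tau)$ returns a point $y$ with $|\nabla q(y)|\le\tau$, where $q=g(x,\cdot)+\langle a,\cdot\rangle$.

Fix $x_0\in\mathcal X$, a point $y_0$ and a unit vector $e$. Compute once

$$c_0=|\nabla_yg(x_0,y_0+e)-\nabla_yg(x_0,y_0)|\in[\mu,L_g].$$

List the guesses $(\hat\mu,\hat L)=(2^{-i}c_0,2^jc_0)$, for integers $i,j\ge0$, in order of increasing $i+j$. With the current guess and $Q=\hat L/\hat\mu$, run Nesterov's method on $q$ from $y_0$. Use step-size $1/\hat L$, momentum $(\sqrt Q-1)/(\sqrt Q+1)$, and

$$\big\lceil2\sqrt Q\,\log\big(2Q(1+|\nabla q(y_0)|/\tau)\big)\big\rceil\tag{2}$$

steps. If the last point has gradient norm at most $\tau$, return it. Otherwise discard the guess, for this and all later calls, and try the next one.

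**The hypergradient estimate.** For $\sigma\in(0,1]$, put

$$\hat y=\mathrm{Solve}(x,0,\sigma^2),\qquad \hat y'=\mathrm{Solve}\big(x,\sigma\nabla_yf(x,\hat y),\sigma^2\big),$$

$$v_\sigma(x)=\nabla_xf(x,\hat y)+\frac{\nabla_xg(x,\hat y')-\nabla_xg(x,\hat y)}{\sigma}.\tag{3}$$

A linear tilt preserves strong convexity, so no knowledge of $\mu$ is needed to choose $\sigma$. When $\omega$ is unknown, no choice of $\sigma$ is guaranteed to make (3) accurate at a given point. Its *average* over a small body, however, has error $\mathcal O(\sigma)$ whatever $\omega$ is. We therefore evaluate (3) at slightly perturbed points.

**Adaptive step-size of the outer loop.** Let $\mathcal X$ be compact. Fix a continuous $1$-strongly convex function $h:\mathcal X\to[0,R^2]$, and a convex body $\mathcal B\subseteq\mathcal X$ that contains a ball of radius $\varrho$. These inputs describe only the feasible set. Strong convexity at midpoints gives $(\operatorname{diam}\mathcal X)^2\le8R^2$. For a horizon $T$, set

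$$\theta=T^{-4},\qquad \sigma=\theta^2\min\{1,\varrho\}/d,\qquad V(x)=v_\sigma\big((1-\theta)x+\theta u\big),$$

where each call draws a fresh $u$ uniformly from $\mathcal B$. The outer step-size is driven by the accumulated differences between predicted and observed estimates.

> **Algorithm 1** (convex $\Phi$). Start with $U_1=0$, $b_1=0$ and $\bar x_0=x_0$. For $k=1,\dots,T$:
>
> 1. Choose $z_k\in\arg\min_{z\in\mathcal X}\{\langle U_k,z\rangle+(b_k/R)h(z)\}$.
> 2. Set $m_k=V\big(\frac{k-1}{k+1}\bar x_{k-1}+\frac2{k+1}z_k\big)$.
> 3. Choose $x_k\in\arg\min_{z\in\mathcal X}\{\langle U_k+km_k,z\rangle+(b_k/R)h(z)\}$.
> 4. Set $\bar x_k=\frac{k-1}{k+1}\bar x_{k-1}+\frac2{k+1}x_k$ and $v_k=V(\bar x_k)$.
> 5. Set $U_{k+1}=U_k+kv_k$ and $b_{k+1}=(b_k^2+k^2\|v_k-m_k\|_*^2)^{1/2}$.
>
> Return $\bar x_T$.

Running $T=1,2,4,\dots$ removes the horizon from the input at a constant-factor cost. For non-convex problems we combine (3) with backtracking.

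> **Algorithm 2** ($\mathcal X=\mathbb R^d$, Euclidean norm, target $\varepsilon$). Start with $x=x_0$ and $\delta=1$. Repeat:
>
> 1. Set $\sigma=\varepsilon^2\delta$, $v=v_\sigma(x)$ and $x^+=x-\delta v/|v|$, with $x^+=x$ if $v=0$.
> 2. Evaluate $F(\cdot)=f(\cdot,\mathrm{Solve}(\cdot,0,\sigma^2))$ at $x$ and $x^+$.
> 3. If $F(x^+)\le F(x)-\varepsilon\delta/4$, move to $x^+$. Otherwise halve $\delta$.

## 5 Results

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\omega$ be any admissible modulus.*

1. *Let $\mathcal X$ be compact and $\Phi$ convex, and let $G$ be the Lipschitz constant of $\Phi$ on $\mathcal X$. For every $T\ge(\ell+G/A)/R$, Algorithm 1 satisfies*
$$\mathbb E\,\Phi(\bar x_T)-\min_{\mathcal X}\Phi\le\frac{500\,R}{\sqrt T}\,\mathcal M\Big(\frac R{T^{3/2}}\Big).\tag{4}$$
*If $\omega(r)=\rho r$, then almost surely the gap is at most $500LR^2/T^2$, where $L=\Lambda^2(L_f+2C_f\rho/\mu)$.*

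2. *Let $\mathcal X=\mathbb R^d$ be Euclidean, let $\omega$ be finite, and let $\Delta=\Phi(x_0)-\inf\Phi<\infty$. Suppose that $0<\varepsilon\le\min\{1/4,1/\ell\}$ and that $r\in(0,1]$ satisfies $\mathcal M(r)\le\varepsilon/16$. Then Algorithm 2 visits a point with $|\nabla\Phi|\le\varepsilon$ within $16\Delta/(\varepsilon r)+\log_2(2/r)$ iterations.*

*In either case, $T$ iterations use*

$$\mathcal O\big((T+\log2\kappa)\,\sqrt\kappa\,\log(2\kappa(1+\Gamma)/\sigma)\big)\tag{5}$$

*queries. Here $\sigma$ is the smallest value used, and $\Gamma$ bounds $C_f+|\nabla_yg(x,y_0)|$ over the queried points $x$.*

For $\omega(r)=\rho r^\nu$, the bound (4) is $\mathcal O(T^{-(1+3\nu)/2})$. For $\omega\equiv\infty$ it is $\mathcal O(T^{-1/2})$. For $\nu>0$, part 2 gives $\mathcal O(\varepsilon^{-(1+\nu)/\nu})$ iterations, which at $\nu=1$ is the non-convex rate of ABO.

The proof of (4) starts from a regret bound that holds for arbitrary vectors $m_k$ and $v_k$.

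**Proposition 1.** *For every $x\in\mathcal X$, Algorithm 1 satisfies*

$$\sum_{k=1}^Tk\langle v_k,x_k-x\rangle\le9Rb_{T+1}-\frac1{2R}\sum_{k=1}^Tb_{k+1}\|x_k-z_k\|^2 .$$

The next lemma separates the fluctuation of the estimate, which depends on $\omega$, from its bias, which does not.

**Lemma 1.** *Under Assumptions 1 and 2, $y^*$ is Lipschitz, and the following hold.*

1. *At interior points $x,x'$ where $y^*$ is differentiable,*
$$\|\nabla\Phi(x)-\nabla\Phi(x')\|_*\le\mathcal M(\|x-x'\|),\qquad\|v_\sigma(x)-\nabla\Phi(x)\|_*\le2\mathcal M(\ell\sigma).$$
2. *If $w$ is uniform on a convex body in $\mathcal X$ that contains a ball of radius $r$, then*
$$\big\|\mathbb E[v_\sigma(w)-\nabla\Phi(w)]\big\|_*\le A\ell\sigma(1+d/r).$$

We turn to optimality. Let $\omega$ be finite, non-negative, concave and non-decreasing, with $\omega(1)\ge1$. Let $\mathcal P_d(\kappa,\omega)$ be the class of problems, in any inner dimension, with these properties in Euclidean norms:

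- $\mathcal X$ is the unit ball of $\mathbb R^d$, $\Phi$ is convex on $\mathcal X$, and $y^*(0)=0$.
- The maps $f$, $\nabla f$ and $\nabla g$ are $1$-Lipschitz.
- The function $g$ is $C^2$ and $(1/\kappa)$-strongly convex in $y$, and its full Hessian has modulus $\omega$.

Let $\mathsf Q(\varepsilon)$ be the least query budget with which some randomized method outputs a point of $\mathcal X$ with expected gap at most $\varepsilon$ on every problem of the class. Define

$$\mathcal R(N)=\frac{\kappa}{\sqrt N}\min\Big\{1,\ \kappa\,\omega\Big(\frac\kappa{N^{3/2}}\Big)\Big\},\qquad N_\varepsilon=\min\{N\in\mathbb N:\mathcal R(N)\le\varepsilon\}.$$

**Theorem 2.** *There are absolute constants $c,C,\varepsilon_0>0$ such that the following hold whenever $\kappa\ge16$, $0<\varepsilon\le\varepsilon_0$ and $d\ge(\kappa/\varepsilon)^{40}$.*

1. *For every $\omega$ as above,*
$$c\sqrt\kappa\,N_\varepsilon\le\mathsf Q(\varepsilon)\le C\sqrt\kappa\,N_\varepsilon\log(d\kappa/\varepsilon).$$
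*Algorithm 1 attains the upper bound, in every dimension.*
2. *For $\omega(r)=r^\nu$ with $\nu\in[0,1]$,*
$$N_\varepsilon=\Big\lceil\min\big\{(\kappa/\varepsilon)^2,(\kappa^{2+\nu}/\varepsilon)^{2/(1+3\nu)}\big\}\Big\rceil,\qquad \mathsf Q(\varepsilon)\ge c\sqrt\kappa\,N_\varepsilon\min\{1/\nu,\log d\}.$$

Thus $\mathsf Q(\varepsilon)=\tilde\Theta(\kappa^2\varepsilon^{-1/2})$ at $\nu=1$. At $\nu=0$, where $\omega\equiv1$ and $1/\nu=\infty$, we get $\mathsf Q(\varepsilon)=\Theta(\kappa^{5/2}\varepsilon^{-2}\log d)$.

The lower bound is proved in Appendix D. We encode a hard convex function with $N$ hidden directions as one coordinate of $y^*$. Each direction stays invisible until the previous one has been carried through a chain of about $\sqrt\kappa$ unknown rotations. The chain is exactly quadratic, so it adds nothing to the variation of the Hessian.

## 6 Conclusion

A single gradient-only method, with no problem constants, is optimal up to a logarithm for convex bilevel optimization at every level of Hessian regularity. Whether the logarithm can be removed for a fixed $\nu>0$ is not settled here. Our analysis uses exact gradients and very small finite-difference parameters, so noisy oracles would need further ideas.

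## References

Anonymous. Adaptive bilevel optimization. Manuscript under double-blind review.

K. Antonakopoulos, D. Q. Vu, V. Cevher, K. Levy, P. Mertikopoulos. UnderGrad: A universal black-box optimization method with almost dimension-free convergence rate guarantees. *ICML*, 2022.

S. Bubeck. Convex optimization: Algorithms and complexity. *Found. Trends Mach. Learn.*, 2015.

L. Chen, K. Ji, J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, version of August 2026.

L. Chen, Y. Ma, J. Zhang. Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. arXiv:2306.14853, 2023.

*Clarke stationarity for optimistic and pessimistic bilevel optimization with nonunique lower solutions.* arXiv:2612.13051, 2026.

A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.

S. Ghadimi, M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.

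C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.

K. Ji, Y. Liang. Lower bounds and accelerated algorithms for bilevel optimization. *JMLR*, 2023.

P. Joulani, A. Raj, A. György, C. Szepesvári. A simpler approach to accelerated optimization: Iterative averaging meets optimism. *ICML*, 2020.

A. Kavis, K. Levy, F. Bach, V. Cevher. UniXGrad: A universal, adaptive algorithm with optimal guarantees for constrained optimization. *NeurIPS*, 2019.

G. Kornowski, S. Padmanabhan, K. Wang, Z. Zhang, S. Sra. First-order methods for linearly constrained bilevel optimization. arXiv:2406.12771, 2024.

J. Kwon, D. Kwon, S. Wright, R. Nowak. A fully first-order method for stochastic bilevel optimization. *ICML*, 2023.

G. Lan, Y. Ouyang, Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139, 2023.

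H. Li, Y. Tian, J. Zhang, A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. *NeurIPS*, 2021.

A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov. Universal gradient methods for convex optimization problems. *Math. Program.*, 2015.

A. Rodomanov, X. Jiang, S. Stich. Universality of AdaGrad stepsizes for stochastic optimization: Inexact oracle, acceleration and variance reduction. *NeurIPS*, 2024.

X. Shi, Y. Du, R. Xiao, M.-C. Yue, R. Jiang. An adaptive algorithm for nonconvex bilevel optimization under the uniform Polyak–Łojasiewicz condition. arXiv:2512.24291, 2026.

M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

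Y. Yang, H. Ban, M. Huang, S. Ma, K. Ji. Tuning-free bilevel optimization: New algorithms and convergence analysis. arXiv:2410.05140, 2024.

## A Additional related work

The outer loop of Algorithm 1 is optimistic dual averaging with iterate averaging. It follows Cutkosky (2019), Kavis et al. (2019), Joulani et al. (2020) and Antonakopoulos et al. (2022), and Proposition 1 is a bound of their type. In single-level problems, adaptivity to Hölder gradients is due to Nesterov (2015). Rodomanov et al. (2024) establish it for AdaGrad step-sizes with noise.

Parameter-free solvers for strongly convex problems are known (Lan et al., 2023). We use a simple search over guesses to keep the paper self-contained. Formula (3) linearizes the estimator of Kwon et al. (2023). Averaging a penalty direction over a ball is used in arXiv:2612.13051 to obtain Clarke stationarity. Backtracking on inexact values of $\Phi$ appears in Shi et al. (2026).

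The lower bound starts from the max-function of Nemirovski & Yudin (1983), smoothed locally in the spirit of Guzmán & Nemirovski (2015). Nested chains appear in Li et al. (2021) and, with amplification by the inner level, in Chen, Ji & Zhang (2026). Hiding directions at random follows Woodworth & Srebro (2016). Conditioning on adaptive matrix–vector products is standard in query lower bounds (for example, Simchowitz et al., 2018). The gluing of scales in Lemma D.1 is the device behind Whitney's extension theorem.

## B Analysis of the inner loop

**Proof of the query bound (5).** Call a guess *valid* if $\hat\mu\le\mu$ and $\hat L\ge L_g$. For a valid guess, $t$ steps of Nesterov's method give

$$q(y_t)-\min q\le\tfrac12(\hat\mu+\hat L)\,|y_0-\arg\min q|^2\,e^{-t/\sqrt Q}$$

(Bubeck, 2015, Theorem 3.18). Hence $|\nabla q(y_t)|^2\le2Q^2e^{-t/\sqrt Q}|\nabla q(y_0)|^2$. By (2), a valid guess is never discarded.

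Since $c_0\in[\mu,L_g]$, some valid guess has $Q\le4\kappa$. Therefore every guess that is used has $Q\le4\kappa$. The sum of $\sqrt Q$ over discarded guesses is at most

$$\sum_{0\le s\le\log_2(4\kappa)}(s+1)2^{s/2}=\mathcal O(\sqrt\kappa\log2\kappa).$$

There are $4T$ successful runs, and always $|\nabla q(y_0)|\le\Gamma$. Summing (2) proves (5). ∎

**Proof of Lemma 1.** Let $y(x,a)$ and $W(x,a)$ be the minimizer and the minimum of $g(x,\cdot)+\langle a,\cdot\rangle$. Strong convexity gives

$$|y(x,a)-y(x',a')|\le(\Lambda-1)\|x-x'\|+|a-a'|/\mu.\tag{B.1}$$

By Danskin's theorem, $W$ is $C^1$ at interior $x$, with $\nabla_xW=\nabla_xg(x,y(x,a))$ and $\nabla_aW=y(x,a)$. Assumption 2 also gives

$$|g(x,y)-g(x,y')-g(x',y)+g(x',y')|\le C_g\|x-x'\|\,|y-y'|,$$

so $\nabla_xg$ is $C_g$-Lipschitz in $y$.

Put $p(x)=\nabla_yf(x,y^*(x))$, which is $L_f\Lambda$-Lipschitz, and $y_\sigma=y(x,\sigma p(x))$. The exact version of (3) is

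$$v^\circ(x)=\nabla_xf(x,y^*)+\big[\nabla_xg(x,y_\sigma)-\nabla_xg(x,y^*)\big]/\sigma .$$

The stopping rule and (B.1) give $|\hat y-y^*|\le\sigma^2/\mu$ and $|\hat y'-y_\sigma|\le\sigma^2/\mu+L_f\sigma^3/\mu^2$. Consequently

$$\|v_\sigma(x)-v^\circ(x)\|_*\le\sigma(2\Lambda+L_f\Lambda/\mu)\le A\ell\sigma\le\mathcal M(\ell\sigma).\tag{B.2}$$

*Part 1.* Where $y^*$ is differentiable, $\nabla\Phi=\nabla_xf+(Dy^*)^\top p$ and $\|Dy^*\|\le\Lambda-1$. Hence

$$\|\nabla\Phi(x)-\nabla\Phi(x')\|_*\le A\|x-x'\|+C_f\|Dy^*(x)-Dy^*(x')\|.$$

The last term is at most $2C_f\Lambda$. Also $\|v^\circ-\nabla\Phi\|_*\le2C_f\Lambda$, because $|y_\sigma-y^*|\le\sigma C_f/\mu$. With (B.2), this settles the case $\omega\equiv\infty$.

For finite $\omega$, put $J=-(\nabla^2_{yy}g)^{-1}\nabla^2_{yx}g$, so that $\|J\|\le\Lambda-1$ and $Dy^*(x)=J(x,y^*(x))$. Subtract the identities $\nabla^2_{yy}g\,J+\nabla^2_{yx}g=0$ at two points at distance $r$. This shows that $J$ changes by at most $\Lambda\omega(r)/\mu$ between them. The points $(x,y^*(x))$ and $(x',y^*(x'))$ are within $\Lambda\|x-x'\|$ of each other, and the first inequality follows.

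Next, differentiating $s\mapsto\nabla_xg(x,y(x,sp))$ gives

$$v^\circ(x)-\nabla\Phi(x)=\frac1\sigma\int_0^\sigma\big[J(x,y(x,sp))-J(x,y^*)\big]^\top p\,ds.$$

This has norm at most $C_f\Lambda\,\omega(\sigma C_f/\mu)/\mu$. Together with the bound $2C_f\Lambda$, we get $\|v^\circ-\nabla\Phi\|_*\le\mathcal M(\ell\sigma)$. Adding (B.2) proves the second inequality.

*Part 2.* Define

$$\phi(x)=\big[W(x,\sigma p(x))-W(x,0)\big]/\sigma-\langle p(x),y^*(x)\rangle .$$

This function is Lipschitz on compact subsets of $\mathcal X$. We have

$$\sigma\phi(x)=\min_y\{g(x,y)-g(x,y^*)+\sigma\langle p,y-y^*\rangle\},$$

so $-\sigma C_f^2/(2\mu)\le\phi\le0$. In particular $|\phi|\le A\ell\sigma$. By Rademacher's theorem and the chain rule, almost everywhere

$$v^\circ=\nabla\Phi+\nabla\phi-(Dp)^\top(y_\sigma-y^*).$$

The last term has norm at most $\sigma L_f\Lambda C_f/\mu$. With the first inequality of (B.2), this gives $\|v_\sigma-\nabla\Phi-\nabla\phi\|_*\le A\ell\sigma$ almost everywhere.

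Let $K$ be the body, $x_c$ the center of its ball, and $\mathbf n$ its outer normal. If $\|e\|=1$, then $x_c\pm re\in K$, so $|\langle\mathbf n,e\rangle|\le\langle\mathbf n,x-x_c\rangle/r$ on $\partial K$. Two applications of the divergence theorem give

$$\Big|\int_K\langle\nabla\phi,e\rangle\Big|\le\frac{A\ell\sigma}r\int_{\partial K}\langle\mathbf n,x-x_c\rangle=\frac{A\ell\sigma d}{r}\operatorname{vol}K .$$

This proves part 2. ∎

## C Analysis of the outer loop

Write $a_k=k\|v_k-m_k\|_*$ and $r_k=\|x_k-z_k\|$. Recall that $\operatorname{diam}\mathcal X\le\sqrt8R\le3R$.

**Proof of Proposition 1.** Let $\Psi_k=\langle U_k,\cdot\rangle+(b_k/R)h$, and let $z_{T+1}$ minimize $\Psi_{T+1}$. Put $s_k=\|z_{k+1}-x_k\|$. We use, in order, $h\ge0$, the minimality of $x_k$, and the minimality of $z_k$:

$$\begin{aligned}\Psi_{k+1}(z_{k+1})&\ge\Psi_k(z_{k+1})+k\langle m_k,z_{k+1}\rangle+k\langle v_k-m_k,z_{k+1}\rangle\\&\ge\Psi_k(x_k)+k\langle v_k,x_k\rangle+\frac{b_k}{2R}s_k^2-a_ks_k\\&\ge\Psi_k(z_k)+k\langle v_k,x_k\rangle+\frac{b_k}{2R}(r_k^2+s_k^2)-a_ks_k.\end{aligned}$$

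If $a_k>0$, then

$$a_ks_k-\frac{b_ks_k^2}{2R}\le\min\Big\{\frac{Ra_k^2}{2b_k},\,3Ra_k\Big\}\le\frac{4Ra_k^2}{2b_k+a_k}\le4R(b_{k+1}-b_k).$$

The final bound is trivial if $a_k=0$. Since $r_k^2\le8R^2$, replacing $b_kr_k^2/(2R)$ by $b_{k+1}r_k^2/(2R)$ costs at most another $4R(b_{k+1}-b_k)$. Now sum over $k$, using $\Psi_1=0$ and $\Psi_{T+1}(z_{T+1})\le\langle U_{T+1},x\rangle+Rb_{T+1}$. ∎

**Proof of Theorem 1, part 1.** Put $r_0=RT^{-3/2}$, $M_0=\mathcal M(r_0)$ and $\beta=M_0T^{3/2}$. Concavity gives $\mathcal M(r)\le M_0(1+r/r_0)$. The condition on $T$ gives $\ell\sigma\le r_0$.

*The regret.* The two perturbed points of iteration $k$ are within $2r_k/(k+1)+3R\theta$ of each other. Almost surely, both are interior points at which $y^*$ is differentiable. Lemma 1 therefore gives

$$a_k\le k\Big[\mathcal M\Big(\frac{2r_k}{k+1}+3r_0\Big)+4M_0\Big]\le8TM_0+\frac{2\beta r_k}R .$$

Let $k_0\le T+1$ be the last index with $b_{k_0}\le\beta$, and let $Z=(\sum_{k=k_0}^Tr_k^2)^{1/2}$. The triangle inequality in $\ell_2$ gives $b_{T+1}\le9\beta+2\beta Z/R$. Moreover, $b_{k+1}>\beta$ for $k_0\le k\le T$. For a minimizer $x^*$ of $\Phi$, Proposition 1 yields

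$$\sum_{k=1}^Tk\langle v_k,x_k-x^*\rangle\le81R\beta+18\beta Z-\frac{\beta Z^2}{2R}\le243R\beta.\tag{C.1}$$

*From regret to the gap.* Let $w_k$ be the perturbed point at which $v_k$ is computed, so that $\|w_k-\bar x_k\|\le3R\theta$. By convexity, for every $x\in\mathcal X$,

$$\Phi(\bar x_k)-\Phi(x)\le\langle\nabla\Phi(w_k),\bar x_k-x\rangle+6GR\theta.\tag{C.2}$$

Let $\bar v_k$ be the expectation of $v_k$ given everything before $w_k$ is drawn. This conditioning fixes $x_k$, $\bar x_k$ and $\bar x_{k-1}$. Lemma 1, with $r=\theta\varrho$, bounds the bias by $2A\ell\theta$. Hence

$$\Phi(\bar x_k)-\Phi(x)\le\langle\bar v_k,\bar x_k-x\rangle+\eta,\qquad\eta=6R\theta(G+A\ell)\le6AR^2/T^3.\tag{C.3}$$

Let $S_k=k(k+1)/2$, so that $S_k\bar x_k-S_{k-1}\bar x_{k-1}=kx_k$. Add (C.3) at $x=\bar x_{k-1}$ with weight $S_{k-1}$ and at $x=x^*$ with weight $k$:

$$S_k\Phi(\bar x_k)-S_{k-1}\Phi(\bar x_{k-1})-k\Phi(x^*)\le k\langle\bar v_k,x_k-x^*\rangle+S_k\eta .$$

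Sum over $k$, take expectations, apply (C.1) and divide by $S_T$. The expected gap is at most $486RM_0/\sqrt T+T\eta$. Since $AR^2/T^2\le RM_0/\sqrt T$, this proves (4).

If $\omega(r)=\rho r$, then $\mathcal M(r)\le Lr$. So $\|v_k-\nabla\Phi(w_k)\|_*\le2L\ell\sigma$ almost surely. By (C.2), inequality (C.3) then holds with $v_k$ in place of $\bar v_k$ and $L$ in place of $A$. The same summation, without expectations, gives $500LR^2/T^2$. ∎

**Proof of Theorem 1, part 2.** Since $g$ is $C^2$, Lemma 1 applies at every point. We have $\ell\sigma\le\varepsilon\delta$ and

$$|F-\Phi|\le C_f\sigma^2/\mu\le\ell\sigma^2\le\varepsilon\delta/16.$$

So each accepted step decreases $\Phi$ by at least $\varepsilon\delta/8$.

Suppose that $\delta\le r$ and $|\nabla\Phi(x)|>\varepsilon$. Then $|v-\nabla\Phi(x)|\le\varepsilon/8$, and

$$\Phi(x^+)-\Phi(x)\le-\delta\big(|\nabla\Phi(x)|-\varepsilon/4\big)+\delta\mathcal M(\delta)\le-\tfrac{11}{16}\varepsilon\delta .$$

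The step is therefore accepted. Until a point with $|\nabla\Phi|\le\varepsilon$ is visited, we thus have $\delta\ge r/2$. Up to that time there are at most $\log_2(2/r)$ rejections and $16\Delta/(\varepsilon r)$ acceptances. ∎

## D Lower bound

Notation introduced here is local. The letters $c,C$ denote positive absolute constants that may change between occurrences. Theorem 2 will follow from the next statement.

**Proposition D.1.** *Let $\kappa\ge16$, let $N\ge2$ and $s\ge1$ be integers, and let $d\ge CN^8\kappa^3e^{5s}$. Every randomized method with at most $sN\sqrt\kappa/16$ queries has, on some problem in $\mathcal P_d(\kappa,\omega)$, expected gap at least*

$$\frac{c\,\kappa}{\sqrt N}\min\big\{1,\ \kappa\,\omega(e^{-2s}\kappa N^{-3/2})\big\}.$$

### D.1 Encoding a function as an inner solution

Write $\operatorname{soft}_t(a)=\operatorname{sign}(a)(|a|-t)_+$, applied coordinatewise to vectors. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let $\zeta$ have independent coordinates with density $k(a)\propto(1-a^2)_+^3$.

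For a set $Z$ of coordinates, call a function of $\xi$ *$(Z,t)$-flat* if replacing $\xi_Z$ by $0$ does not change its value whenever $\|\xi_Z\|_\infty\le t$.

**Lemma D.1.** *Let $P$ be $1$-Lipschitz for $\|\cdot\|_\infty$, in any dimension. Let $t>0$ and $P_0(\xi)=\mathbb EP(\xi+t\zeta)$. For $0<\alpha\le c$, there is a $C^3$ function $\psi(\xi,z)$, with $z\in\mathbb R$, such that:*

1. *$\|D^2\psi\|\le C\alpha$ and $\|D^3\psi\|\le C\alpha/t$, in Euclidean operator norms.*
2. *If $z=\alpha P_0(\xi)$, then $\psi(\xi,z)=-z^2/2$ and $\nabla\psi(\xi,z)=(0,-z)$.*
3. *For every $Z$ such that $P$ is $(Z,2t)$-flat, each $\psi(\cdot,z)$ is $(Z,t)$-flat.*

*Proof.* Put $t_j=2^jt$. For $j\ge1$, put $P_j(\xi)=\mathbb EP(\operatorname{soft}_{t_j}(\xi+t_j\zeta))$. Then $|P_j-P|\le2t_j$ for all $j\ge0$.

Let $K$ be the density of $\zeta$, and let $\eta_i=(k'/k)(\zeta_i)$. The $\eta_i$ are independent and centered, with finite variance. For a Euclidean unit vector $v$,

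$$\frac{\partial_vK}K=\sum_iv_i\eta_i,\qquad\frac{\partial_v^2K}K=\Big(\sum_iv_i\eta_i\Big)^2+\sum_iv_i^2\Big(\frac{k''}k(\zeta_i)-\eta_i^2\Big).$$

Thus $\int|\partial_vK|\le C$ and $\int|\partial_v^2K|\le C$, whatever the dimension. Each $P_j$ is the convolution of a Euclidean $1$-Lipschitz function with $K$ rescaled by $t_j$. Place one derivative on the function and the others on the kernel. This shows that $P_j$ is $C^3$, with $\|D^iP_j\|\le Ct_j^{1-i}$ for $i=1,2,3$.

Define the locally finite sum

$$S(\xi,\tau)=P_0(\xi)+\sum_{j\ge0}\big(1-\chi(|\tau|/t_j)\big)\big(P_{j+1}(\xi)-P_j(\xi)\big).$$

It equals $P_0$ for $|\tau|\le t$. For $t_j\le|\tau|\le t_{j+1}$, it equals $P_j+(1-\chi(|\tau|/t_j))(P_{j+1}-P_j)$. Since $|P_{j+1}-P_j|\le6t_j$, we obtain

$$\|D^iS\|\le C\max\{t,|\tau|\}^{1-i},\qquad i=1,2,3.$$

So $U(\xi,\tau)=\tau S(\xi,\tau)$ satisfies $\|D^2U\|\le C$ and $\|D^3U\|\le C/t$. Set

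$$\psi(\xi,z)=\max_\tau\big\{-\tfrac12(\tau-z)^2-\alpha U(\xi,\tau)\big\}.$$

For small $c$ we have $\alpha\|D^2U\|\le1/2$. The maximizer $\tau(\xi,z)$ is then the unique solution of $\tau+\alpha\partial_\tau U(\xi,\tau)=z$. Implicit differentiation gives $\|D\tau\|\le C$ and $\|D^2\tau\|\le C/t$. The envelope formula reads

$$\nabla\psi(\xi,z)=-\alpha(\nabla U)(\xi,\tau(\xi,z)),$$

and differentiating it proves claim 1. If $z=\alpha P_0(\xi)$, then $\tau=0$, which proves claim 2.

If $P$ is $(Z,2t)$-flat, then $P_0$ is $(Z,t)$-flat because $\|\zeta\|_\infty\le1$. So is every $P_j$ with $j\ge1$, because $|\operatorname{soft}_{t_j}(\xi_i+t_j\zeta_i)|\le|\xi_i|$. Flatness passes to $S$, $U$ and $\psi$. ∎

### D.2 The hard instance

**A chain of rotations.** Put $m=\lfloor\sqrt\kappa/4\rfloor$, $\lambda=m^{-2}$, $n=sm$ and $J=2m+n$. Let $O_1,\dots,O_n$ be independent Haar orthogonal $d\times d$ matrices, and let $O=O_n\cdots O_1$. Set $M_{m+j}=O_j$ for $1\le j\le n$, and $M_l=I$ for all other $l$. For $w=(w_1,\dots,w_J)\in(\mathbb R^d)^J$, define

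$$p=\frac1{\sqrt m}\sum_{l\le m}w_l,\qquad q=\frac1{\sqrt m}\sum_{l>m+n}w_l,$$

$$Q(x,w)=\frac12\sum_{l<J}|w_{l+1}-M_lw_l|^2+\frac\lambda2|w|^2-\langle x,p\rangle .$$

**Lemma D.2.** *The minimizer of $Q(x,\cdot)$ satisfies $|w|\le m^2|x|$, $p=ax$ and $q=\vartheta aOx$. The scalars $a$ and $\vartheta$ depend only on $m$ and $n$, and*

$$m^2/3\le a\le m^2,\qquad e^{-2-2s}\le\vartheta\le3 .$$

*Proof.* Let $H$ be $\lambda I$ plus the Laplacian of the path on $J$ vertices. Let $\iota$ be the indicator of the first $m$ vertices, divided by $\sqrt m$. The minimizer is $w_l=\pi_lM_{l-1}\cdots M_1x$, where $\pi=H^{-1}\iota$. We have $|\pi|\le m^2$, and $\pi\ge0$ by the maximum principle. Thus $a=\langle\iota,\pi\rangle$ and $\vartheta a=m^{-1/2}\sum_{l>m+n}\pi_l$ are both at most $m^2$.

Take $\varphi_l=\min\{1,(2-l/m)_+\}$. The Cauchy–Schwarz inequality gives

$$a\ge\frac{\langle\iota,\varphi\rangle^2}{\langle\varphi,H\varphi\rangle}\ge\frac m{3/m}=\frac{m^2}3,$$

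and so $\vartheta\le3$.

Put $r=1+2/m$. The last equation of $H\pi=\iota$ gives $\pi_{J-1}=(1+\lambda)\pi_J\le r\pi_J$. If $\pi_l\le r\pi_{l+1}$ with $1<l<J$, then

$$\pi_{l-1}\le(2+\lambda)\pi_l-\pi_{l+1}\le(2+\lambda-1/r)\pi_l\le r\pi_l,$$

because $(r-1)^2/r=4\lambda/r\ge\lambda$. By induction, $\vartheta\ge r^{-(m+n)}\ge e^{-2-2s}$. ∎

**A gated maximum.** Put $\gamma=a/(4N^{3/2})$ and $t=e^{-2-2s}\gamma/16$. For $\xi=(u,u')\in\mathbb R^N\times\mathbb R^N$, define

$$\tilde u_1=u_1,\qquad\tilde u_{j+1}=\operatorname{soft}_{(|u'_j-\vartheta u_j|-4t)_+}(u_{j+1}),\qquad P(\xi)=\frac15\max_{j\le N}(\tilde u_j-j\gamma)+c_*.$$

The constant $c_*$ is chosen so that $P_0(0)=0$. Since $\vartheta\le3$, the function $P$ is $1$-Lipschitz for $\|\cdot\|_\infty$.

If $u'=\vartheta u$, all thresholds vanish at $\xi+t\zeta$. Hence

$$P_0(u,\vartheta u)=\tfrac15\,\mathbb E\max_j(u_j+t\zeta_j-j\gamma)+c_*,\tag{D.1}$$

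which is convex in $u$.

For $i<N$, let $Z_i$ consist of the coordinates $u'_i,\dots,u'_N$ and $u_{i+1},\dots,u_N$. We claim that $P$ is $(Z_i,2t)$-flat. Suppose $\|\xi_{Z_i}\|_\infty\le2t$, and note that $2t\le\gamma/2$.

- If $u_i\ge-\gamma/2$, then term $i$ of the maximum is at least $-(i+\frac12)\gamma$. It dominates all later terms.
- If $u_i<-\gamma/2$, then the threshold applied to $u_{i+1}$ is at least $\vartheta\gamma/2-6t\ge2t$. So term $i+1$ equals $-(i+1)\gamma$, and it dominates all later terms.

In both cases the maximum equals $\max\{\max_{j\le i}(\tilde u_j-j\gamma),-(i+1)\gamma\}$. This does not involve $\xi_{Z_i}$, which proves the claim.

**The two objectives.** Let $v_1,\dots,v_N$ be a uniformly random orthonormal family in $\mathbb R^d$, independent of the matrices. Let $\xi(w)$ have coordinates $u_j=\langle v_j,p\rangle$ and $u'_j=\langle Ov_j,q\rangle$. This linear map has orthonormal rows.

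Take $\psi$ from Lemma D.1, with $\alpha=c\min\{1,\kappa\omega(t)\}$ for a small $c$. With $y=(w,z)$ and $R_0=2m^2$, set

$$f(x,y)=z,\qquad g(x,y)=\frac18\Big[Q(x,w)+\frac\lambda2z^2+\lambda\,\chi(|y|/R_0)\,\psi(\xi(w),z)\Big].$$

We check that this problem lies in $\mathcal P_d(\kappa,\omega)$. Since $P_0(0)=0$, both $\psi$ and $\nabla\psi$ vanish at the origin. Hence $|\psi|\le C\alpha|y|^2$ and $|\nabla\psi|\le C\alpha|y|$. As $t\le R_0$, the product $\chi\psi$ has second derivative bounded by $C\alpha\le1/2$ and third derivative bounded by $C\alpha/t$.

The quadratic part in the brackets has Hessian norm at most $6$. So $\nabla g$ is $1$-Lipschitz, and $g$ is strongly convex in $y$ with modulus $\lambda/16\ge1/\kappa$. Between points at distance $r$, its Hessian changes by at most

$$C\lambda\alpha\min\{1,r/t\}\le\omega(t)\min\{1,r/t\}\le\omega(r).$$

Here we used $\lambda\le64/\kappa$, the choice of $\alpha$, and the concavity of $\omega$.

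For $|x|\le1$, let $w$ minimize $Q(x,\cdot)$ and let $z=\alpha P_0(\xi(w))$. Then $|z|\le|w|\le m^2$, so the cutoff equals $1$ near $(w,z)$. By claim 2 of Lemma D.1, this point is stationary for $g(x,\cdot)$. It is therefore $y^*(x)$, and in particular $y^*(0)=0$. Lemma D.2 and (D.1) give

$$\Phi(x)=\frac\alpha5\,\mathbb E_\zeta\max_j\big(a\langle v_j,x\rangle+t\zeta_j-j\gamma\big)+\alpha c_* .$$

This is convex, so the problem belongs to the class.

At $x=-N^{-1/2}\sum_jv_j$, the expected maximum is at most $-a/\sqrt N$. If $\langle v_N,x\rangle\ge-1/(4\sqrt N)$, it is at least $-a/(2\sqrt N)$. Thus, for $x\in\mathcal X$,

$$|\langle v_N,x\rangle|\le\frac1{4\sqrt N}\quad\Longrightarrow\quad\Phi(x)-\min_{\mathcal X}\Phi\ge\frac{\alpha a}{10\sqrt N}.\tag{D.2}$$

### D.3 Proof of Proposition D.1

By averaging over its random seed, it suffices to bound the expected gap of a deterministic method on the random instance. We have $sN\sqrt\kappa/16\le(N-1)n$, so we may assume that it makes exactly $(N-1)n$ queries. Divide them into phases $i=1,\dots,N-1$ of $n$ queries each.

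**A modified run.** In phase $i$, answer the queries using the function $g_i$ obtained from $g$ by replacing $\xi_{Z_i}$ with $0$ inside $\psi$. Call a query of that phase *safe* if $|y|>2R_0$ or $\|\xi_{Z_i}(w)\|_\infty<t$. By the cutoff and by flatness, $g_i=g$ near a safe query. If all queries of the modified run are safe, it therefore coincides with the true run. We analyze the modified run from now on.

Keep a transcript that records:

- the vector $v_i$, at the start of phase $i$;
- all products $M_lw_l$ and $M_l^\top w_{l+1}$, at each query;
- the vectors $O_1v_i,\ O_2O_1v_i,\ \dots,\ Ov_i$, in this order, at the end of phase $i$.

Apart from $Q$, the function $g_i$ involves only $v_1,\dots,v_i$ and $Ov_1,\dots,Ov_{i-1}$. So the transcript determines all answers.

Each recorded product evaluates one matrix, or its inverse, at a vector determined by the earlier transcript. Let $K_j$ be the span of the vectors whose image under $O_j$ is known in this way. Its dimension is at most $3Nn$. By induction on the recorded items and the invariance of Haar measure, the following hold conditionally on the transcript:

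- The matrices $O_j$ are independent. Each is uniform among the orthogonal maps with the recorded restriction to $K_j$.
- The unrecorded $v_j$ are independent of the matrices. They form a uniform orthonormal family in the orthogonal complement of the recorded ones.

Put $\eta=(3Nn/(d-3Nn))^{1/2}$. Consider a uniform unit vector in a subspace of dimension at least $d-3Nn$. By a second-moment computation, its projection on any fixed subspace of dimension at most $3Nn$ has expected norm at most $\eta$.

**One query crosses one rotation.** Fix a phase $i$. Put $e_0=v_i$ and $e_j=O_je_{j-1}$. Let $K_j^k$ be the subspace $K_j$ after $k$ queries of this phase. For $k\ge1$, let $K_{n+1}^k$ be the span of the vector $q$ of the $k$th query. With $\Pi$ denoting orthogonal projection, define

$$B(j,k)=\mathbb E\,\big|\Pi_{K_{j+1}^k}e_j\big| .$$

For $0\le j<n$ we have $B(j,0)\le\eta$. To see this, condition on all the matrices and on $v_1,\dots,v_{i-1}$. This fixes $K^0_{j+1}$ and leaves $e_j$ uniform in a subspace of dimension $d-i+1$.

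For $1\le j,k\le n$, condition on the transcript after $k-1$ queries of the phase and on all matrices except $O_j$. This fixes $e_{j-1}$, the $k$th query and $K_{j+1}^k$. With $\Pi=\Pi_{K_j^{k-1}}$, write

$$e_j=O_j\Pi e_{j-1}+O_j(I-\Pi)e_{j-1}.$$

The first summand has norm $|\Pi e_{j-1}|$. The second is conditionally uniform on a sphere of radius at most $1$ in $(O_jK_j^{k-1})^\perp$. Therefore

$$B(j,k)\le B(j-1,k-1)+\eta.$$

Iterating gives $B(n,k)\le(k+1)\eta\le2n\eta$ for $1\le k\le n$.

**Conclusion.** For every query of phase $i$, we have shown that $\mathbb E|\langle Ov_i,q/|q|\rangle|\le2n\eta$, with the convention $0/0=0$. For $j>i$, condition on all the matrices and on $v_1,\dots,v_i$. This gives

$$\mathbb E|\langle v_j,p/|p|\rangle|\le\eta,\qquad \mathbb E|\langle Ov_j,q/|q|\rangle|\le\eta.$$

In the same way, the output $\hat x$ satisfies $\mathbb E|\langle v_N,\hat x\rangle|\le\eta$.

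An unsafe query has $|p|,|q|\le2R_0$. Apply Markov's inequality and a union bound over at most $Nn$ queries and $2N$ coordinates. The probability that some query is unsafe, or that $|\langle v_N,\hat x\rangle|>1/(4\sqrt N)$, is at most

$$\frac{8N^2n^2\eta R_0}t+4\sqrt N\eta\le\frac{CN^4n^{5/2}e^{2s}}{\sqrt d}\le\frac12.$$

Here we used $R_0/t\le Ce^{2s}N^{3/2}$, the bound $n^5\le Ce^s\kappa^3$, and the hypothesis on $d$.

By (D.2), the true run has expected gap at least $\alpha a/(20\sqrt N)$. Finally, $a\ge c\kappa$ and $t\ge ce^{-2s}\kappa N^{-3/2}$, and concavity gives $\omega(cr)\ge c\,\omega(r)$ for $c\le1$. The proposition follows. ∎

### D.4 Proof of Theorem 2

Since $\omega$ is non-decreasing,

$$\mathcal R(KN)\le\mathcal R(N)/\sqrt K\qquad(K\ge1).\tag{D.3}$$

Concavity and $\omega(1)\ge1$ give $\omega(r)\ge\min\{1,r\}$. Hence $\min\{\kappa N^{-1/2},\kappa^3N^{-2}\}\le\mathcal R(N)\le\kappa N^{-1/2}$. For $\varepsilon\le1$, it follows that

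$$\kappa^{3/2}\varepsilon^{-1/2}\le N_\varepsilon\le\lceil(\kappa/\varepsilon)^2\rceil.\tag{D.4}$$

*Upper bound.* Run Algorithm 1 with $h=|x|^2/2$, $R=\varrho=1$, $\mathcal B=\mathcal X$ and $y_0=0$. In the class we may take $L_f=C_f=L_g=C_g=1$. Then $\Lambda\le2\kappa$, $\Gamma\le2$ and $\ell+G/A\le C\kappa$.

For $T\ge C\kappa$ and $r=T^{-3/2}$, we have $\kappa r\le\min\{1,\kappa\omega(\kappa r)\}$. So (1) and (4) bound the expected gap by $C\mathcal R(T)$. By (D.3) and (D.4), a large absolute multiple $T$ of $N_\varepsilon$ gives gap at most $\varepsilon$. By (5), this costs $\mathcal O(\sqrt\kappa N_\varepsilon\log(d\kappa/\varepsilon))$ queries.

*Lower bounds.* Take $s=1$ for part 1, and $s=\min\{\lceil1/\nu\rceil,\lfloor(\log d)/10\rfloor\}$ for part 2. In both cases $\omega(e^{-2s}r)\ge e^{-4}\omega(r)$. The gap in Proposition D.1 is therefore at least $c_1\mathcal R(N)$, for an absolute constant $c_1>0$.

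Put $K=\lceil c_1^{-2}\rceil$ and $N=\lfloor(N_\varepsilon-1)/K\rfloor$. For small $\varepsilon_0$, (D.4) gives $N\ge\max\{2,N_\varepsilon/(2K)\}$ and $CN^8\kappa^3\le(\kappa/\varepsilon)^{20}\le\sqrt d$. Since also $e^{5s}\le\sqrt d$, Proposition D.1 applies.

As $KN<N_\varepsilon$, inequality (D.3) yields $c_1\mathcal R(N)\ge\mathcal R(KN)>\varepsilon$. Hence

$$\mathsf Q(\varepsilon)>sN\sqrt\kappa/16\ge c\,s\sqrt\kappa\,N_\varepsilon .$$

For $\omega(r)=r^\nu$, the formula for $N_\varepsilon$ follows from $\mathcal R(N)=\min\{\kappa N^{-1/2},\ \kappa^{2+\nu}N^{-(1+3\nu)/2}\}$. ∎
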